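# Coherence Scaling of Noisy Consensus on Pseudofractal Scale-Free Webs with Random Gains and Link Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** With unit link gains, the second-order coherence $H_{\rm SO}$ of the $n$th pseudofractal scale-free web is known to be asymptotic to $\frac{25}{432}(4/3)^n$. We determine when this law survives disorder. The gains are independent copies of a variable $\omega\ge0$ with $\mathbb P(\omega>0)>0$ and $\mathbb E\ln^+\omega<\infty$, and a zero gain is a failed link. On the giant component, $(3/4)^nH_{\rm SO}$ has a finite almost sure limit if and only if $\mathbb E[T^{-\log_23};T>0]<\infty$, where $T$ is the sum of two independent gains. The limit is then $25\theta/(432\sigma^2)$, where $\theta$ is the density of the giant component and $\sigma$ is an effective gain. Under the same condition we find the rescaled limit of each low Laplacian eigenvalue, and the leading term of the coherence of every real order. If $\mathbb E\omega^2$ and $\mathbb E[T^{-2};T>0]$ are finite, then $H_{\rm SO}$ minus its leading term converges almost surely to a deterministic constant.

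## I. Introduction

Agents that run a consensus protocol under persistent noise keep fluctuating around their average. Network coherence measures these fluctuations, and its growth with the number of agents limits the size of a workable formation [2].

For scale-free small-world networks, a benchmark is the pseudofractal scale-free web (PSFW) [3]. Xu, Wu, Zhang, Zhang, Kan and Chen [1] computed its first- and second-order coherence with unit gains. Their formulas give
$$H_{\rm FO}(n)\to\frac{25}{84},\qquad H_{\rm SO}(n)=\frac{25}{432}\Big(\frac43\Big)^n+\frac{4967}{57960}+o(1).\tag{1}$$
The computation needs three identical copies of the network at every scale, so it does not apply when gains are random or links fail. The influence of the weight distribution is left open in [1]. Peng and Agliari [5] likewise ask whether the spectral scalings of such networks withstand random weights or random deletions.

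We answer these questions for the PSFW with independent, identically distributed gains $\omega\ge0$, not almost surely zero, such that $\mathbb E\ln^+\omega<\infty$. The results are collected in Theorem III.7.

First, we give a necessary and sufficient condition for $(3/4)^nH_{\rm SO}$ to converge almost surely to a finite limit, and we identify the limit. Any failure probability below one is allowed.

Second, under this condition we determine the limiting low spectrum and treat every real order of coherence. The behavior changes at order $\log_23$, where the growth is logarithmic in the network size.

Finally, under two stronger moment conditions, we show that the two-term form of (1) persists. Thus $H_{\rm SO}$ diverges, while its random part tends to zero.

## II. Preliminaries

### A. Weighted Graphs and Laplacian Matrices

A graph with gains $\omega_e\ge0$ has the Laplacian $\mathbf L$ defined by $f^\top\mathbf Lf=\sum_{e=uv}\omega_e(f(u)-f(v))^2$. A *cluster* is a connected component of the graph of positive-gain edges. The series conductance of $a$ and $b$ is $a:b=ab/(a+b)$, with $0:0=0$.

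For a symmetric matrix $A$, let $\|A\|_s$ be the $\ell^s$ norm of its eigenvalues, and let $\|A\|=\|A\|_\infty$. We use eigenvalue interlacing and the following facts [18].

- For $1\le s\le\infty$, $\|\cdot\|_s$ is a norm. The ordered eigenvalue lists of $A$ and $B$ are within $\ell^s$ distance $\|A-B\|_s$.
- For $0<s\le1$ and $A,B\succeq0$, we have $\operatorname{tr}(A+B)^s\le\operatorname{tr}A^s+\operatorname{tr}B^s$.

A sequence indexed by $h$ is *negligible* if it is $O(K^{-h})$ for every $K>1$. Constants $C$ may depend on the gain law and on fixed exponents.

### B. Noisy Consensus Dynamics

Consider a cluster with $M$ vertices and Laplacian eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_M$. With unit white noise $\xi$, the first- and second-order protocols are
$$\dot x=-\mathbf Lx+\xi,\qquad \ddot x=-\mathbf Lx-\mathbf L\dot x+\xi .$$
Coherence is the steady-state variance of the deviation from the current average, averaged over the agents. Define the coherence of order $s>0$ by
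$$H_s=\frac1{2M}\sum_{i=2}^M\lambda_i^{-s}.$$
Then $H_{\rm FO}=H_1$ and $H_{\rm SO}=H_2$ [1], [2].

### C. Related Work

The closest result is (1), whose first-order part appeared earlier in [4]. The normalized Laplacian spectrum of the unweighted web was found in [6], and we use it to identify our limits. The spectral dimension of the web was studied numerically and by renormalization in [5], [7]. Percolation on it was analyzed in [3], [8].

Laws of large numbers and central limit theorems for hierarchical resistor networks appear in [9]–[11]. Lemma III.2 is of this type, and we prove the version we need. Diffusion and resistance on critical percolation clusters of diamond-type lattices are treated in [12], [13]. On $\mathbb Z^d$, the competition between spectral homogenization and weakly attached vertices was analyzed in [14], [15]. Our threshold has the same mechanism.

Two further ideas come from analysis on fractals. One is the expansion of a Green function in piecewise harmonic functions [16]. The other is the comparison of a spectrum with the spectra of its subcells [17].

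## III. Network Coherence in Randomly Weighted Pseudofractal Webs

### A. Network Construction and Properties

The graph $G_0$ is a triangle on the *hubs* $v_1,v_2,v_3$. To obtain $G_{k+1}$, add one vertex for each edge of $G_k$ and join it to both endpoints, its *parents*. Then $G_n$ has $3^{n+1}$ edges, and its vertex set $V_n$ has size $N_n=(3^{n+1}+3)/2$.

Each edge receives an independent copy of $\omega$ when it is created. Throughout, we assume
$$\omega\ge0,\qquad\mathbb P(\omega>0)>0,\qquad\mathbb E\ln^+\omega<\infty.\tag{2}$$
Let $\mathcal C_n$ be the cluster of $v_1$ in $G_n$. Write $M_n$ for its size, $\lambda_i(n)$ for its eigenvalues, and $H_s(n)$ for its coherence. With $T$ the sum of two independent gains, put
$$J(s)=\mathbb E[T^{-s};T>0],\qquad s_0=\log_23,\qquad\rho=\tfrac32,\qquad\varepsilon=0.72 .$$

The *cell* in $G_n$ of an edge $e$ of $G_k$ consists of $e$ and everything grown from it after generation $k$. Its *terminals* are the ends of $e$, and its *age* is $h=n-k$. It has $3^h$ edges and $(3^h-1)/2$ interior vertices. A cell of age $h+1$ consists of three independent cells of age $h$, one in parallel with the other two in series.

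A vertex $w$ created in generation $k\ge1$ also has age $h=n-k$, and there are $3^{n-h}$ such vertices. Hubs have age $n$. For a non-hub $w$, let $S_w$ consist of $w$ and the interiors of the two cells of age $h$ joining it to its parents. Then $|S_w|=3^h$. These sets are nested or disjoint, and those of equal age are disjoint.

Let $\bar{\mathbf L}$ and $\mathbf D$ be the Laplacian and degree matrices for unit gains.

**Lemma III.1** ([6]). *As $\nu$ runs over the nonzero eigenvalues of $\mathbf D^{-1}\bar{\mathbf L}$ on $G_k$, the numbers $2^{k+2}\nu$ form the multiset $\mathcal S_k$ consisting of*

- *$6\cdot2^i$ with multiplicity $(3^i+3)/2$, for $0\le i\le k$;*
- *$4\cdot2^i$ with multiplicity $(3^i-3)/2$, for $1\le i\le k$.*

List the increasing union of these multisets as $\Lambda_1\le\Lambda_2\le\cdots$. It begins $6,6,12,12,12,16,16,16$. Summing geometric series gives, for $s>s_0$,
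$$\zeta(s):=\sum_i\Lambda_i^{-s}=\frac{6^{-s}(2-5\cdot2^{-s})+3\cdot16^{-s}}{(1-2^{-s})(1-3\cdot2^{-s})},\qquad\zeta(2)=\frac{25}{144}.\tag{3}$$

### B. Recursive Relations for Conductances and Potentials

Let $X_h$ be the effective conductance between the terminals of a fixed cell when its age is $h$. Primes denote independent copies. Then
$$X_0=\omega,\qquad X_{h+1}\overset d=X_h+Y_h,\qquad Y_h=X_h':X_h''.\tag{4}$$
If $X_h'+X_h''>0$, put $\pi=X_h''/(X_h'+X_h'')$ and $\Delta_h=|\pi-\frac12|$. Otherwise put $\Delta_h=1$.

**Lemma III.2.**

*(a) There is a constant $\sigma\in(0,\infty)$ with $\rho^{-h}X_h\to\sigma$ almost surely. Moreover, $\sum_h\mathbb E\Delta_h^2<\infty$.*

*(b) For some $c_0\in(0,\sigma/3)$, the probability $\mathbb P(X_h<3c_0\rho^h)$ is negligible.*

*(c) If $\mathbb E\omega^2<\infty$, then $\|\rho^{-h}X_h-\sigma\|_{L^2}+\|\Delta_h\|_{L^2}=O(\varepsilon^h)$.*

*Proof.* **Step 1: finite variance.** Assume $\mathbb E\omega^2<\infty$, and put $a_h=\mathbb EX_h$. Since $2Y_h$ lies between $X_h'$ and $X_h''$,
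$$|Y_h-a_h/2|\le\tfrac12\max(|X_h'-a_h|,|X_h''-a_h|).\tag{5}$$
Together with $Y_h\le(X_h'+X_h'')/4$, this gives
$$\operatorname{Var}X_{h+1}\le\rho\operatorname{Var}X_h,\qquad0\le\rho a_h-a_{h+1}\le(\operatorname{Var}X_h)^{1/2}.\tag{6}$$
Hence $\rho^{-h}a_h$ decreases to some $\sigma\ge0$, with error at most $C\rho^{-h/2}(\operatorname{Var}\omega)^{1/2}$ for an absolute $C$. Also $\rho^{-h}X_h\to\sigma$ almost surely. The error bound is uniform over the truncations $\omega\wedge K$, so their limits $\sigma_K$ tend to $\sigma$.

To see that $\sigma>0$, let $q_h=\operatorname{Var}X_h/a_h^2$. Cauchy–Schwarz gives
$$\mathbb EY_h\ge\frac{(\mathbb EX_h'X_h'')^2}{\mathbb E[X_h'X_h''(X_h'+X_h'')]}=\frac{a_h}{2(1+q_h)}.$$
Since $Y_h^2\le X_h'X_h''/4$, we also have $\mathbb EY_h^2\le a_h^2/4$. Therefore
$$q_{h+1}\le\frac{q_h+\min(q_h/2,\,1/4)}{\big(1+\frac1{2(1+q_h)}\big)^2}.$$
The right side is at most $\frac{27}{32}q_h$ if $q_h\le\frac12$, and at most $q_h\frac{q_h+1/4}{q_h+1/3}$ otherwise. So $q_h\to0$ geometrically. Now $a_{h+1}\ge\rho a_h\big(1-\frac{q_h}{3(1+q_h)}\big)$ yields $\sigma>0$.

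**Step 2: lower tails.** For bounded $\omega$, we claim that
$$A_k(h):=\mathbb E|X_h-a_h|^k=O(\rho^{kh/2})$$
for every integer $k\ge1$. This holds for $k\le2$ by (6). For $k\ge3$, expand the $k$th power of $|X_h-a_h|+|Y_h-a_h/2|+C\rho^{h/2}$. Independence, (5) and induction on $k$ give
$$A_k(h+1)\le(1+2^{1-k})A_k(h)+C\rho^{kh/2}.$$
The claim follows because $1+2^{1-k}<\rho^{k/2}$.

Conductance is monotone in the gains. Markov's inequality therefore shows, for any law of $\omega$, that
$$\mathbb P(X_h<t\rho^h)\text{ is negligible whenever }t<\sigma_K\text{ for some }K.\tag{7}$$
This gives (b) once (a) is proved.

**Step 3: proof of (c).** Write $a=a_h$, $x=X_h'-a$ and $y=X_h''-a$. Then
$$f:=2Y_h-a=\frac{x+y}2-\frac{(x-y)^2}{2(2a+x+y)}\ge\min(x,y),$$
with $0/0$ read as $0$. Fix a small $\delta>0$. If $f\ge0$, then $f^2\le(x+y)^2/4$.

Suppose $f<0$ and $x,y\ge-\delta a$. If $\max(|x|,|y|)\ge\sqrt\delta\,a$, then $f^2\le\delta^2a^2\le\delta(x^2+y^2)$. Otherwise the subtracted term is at most $C\sqrt\delta(|x|+|y|)$.

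In the remaining case $-a\le f<0$. Altogether,
$$\operatorname{Var}Y_h\le\tfrac14\mathbb Ef^2\le(\tfrac18+C\sqrt\delta)\operatorname{Var}X_h+a^2\,\mathbb P(X_h<(1-\delta)a).$$
The last term is bounded, by (7) and $\sigma_K\to\sigma$. For small $\delta$ we get $\operatorname{Var}X_{h+1}\le1.16\operatorname{Var}X_h+C$. Since $1.16<(\rho\varepsilon)^2$, this and (6) give the bound on $X_h$. The bound on $\Delta_h$ then follows from (7).

**Step 4: proof of (a) under (2).** Put
$$Z_h=\rho^{-h}X_h,\quad m_h=\mathbb E(Z_h\wedge1),\quad D_h=\operatorname{Var}(Z_h\wedge1),\quad u_h=\mathbb P(Z_h>1).$$
The map $(a,b,c)\mapsto(a+b:c)/\rho$ sends $[0,1]^3$ into $[0,1]$. Truncating its three inputs at $1$ changes them with probability at most $3u_h$. Applying (6) to the truncated inputs gives
$$D_{h+1}\le\tfrac23D_h+3u_h,\qquad m_{h+1}\le m_h+3u_h.\tag{8}$$

Let $\gamma=\rho/3^{1/4}>1$ and $r_h=\mathbb P(\omega>\gamma^h/6)$. Fix a small $\eta>0$. By (2), after multiplying all gains by a small constant we may assume that $m_0$, $D_0$ and $\sum_hr_h$ are at most $\eta$. Since $r_h$ is nonincreasing, $(h+1)r_h\le\eta$.

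Suppose edges are marked independently with probability $r$. The probability $p_j$ that a marked path joins the terminals of a cell of age $j$ satisfies $p_{j+1}\le p_j+p_j^2$. Hence $p_j\le2r$ when $4jr\le1$. If no path of gains exceeding $K$ joins the terminals, a cut gives $X_j\le3^jK$. It follows that
$$\mathbb P(X_{\lceil h/4\rceil}>\rho^h/2)\le2r_h.$$
Now iterate (4) from age $\lceil h/4\rceil$. Using $Y_j\le\min(X_j',X_j'')$ and $\sum_{j<h}\rho^j<2\rho^h$, we obtain
$$u_h\le2r_h+\sum_{h/4\le j<h}\mathbb P(Z_j>\tfrac14)^2.\tag{9}$$

We show by induction that $m_j\le\frac18$ and $(j+1)D_j\le\sqrt\eta$. The constants in this argument are absolute. Assume both bounds for $j\le h$. Chebyshev's inequality gives $\mathbb P(Z_j>\frac14)\le64D_j$, so (9) gives $u_i\le C\eta/(i+1)$ for $i\le h$. Then (8) gives $(h+2)D_{h+1}\le C\eta\le\sqrt\eta$.

For $U=\sum_{i\le h}u_i$, summing (9) and (8) gives
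$$U\le2\eta+C\sum_{j\le h}jD_j^2\le2\eta+C\sqrt\eta\,(3\eta+9U).$$
Thus $U\le C\eta$ and $m_{h+1}\le\eta+3U\le\frac18$. This closes the induction.

Consequently $\sum u_h$ and $\sum D_h$ are finite. By (8), $m_h$ converges to some $\sigma\le\frac18$, and hence $Z_h\to\sigma$ almost surely. Comparison with bounded gains gives $\sigma>0$. Finally, by (7), $\mathbb E\Delta_h^2$ is at most $C(D_h+u_h)$ plus a negligible term. ∎

An interior vertex of a cell is *attached* if a positive-gain path in the cell joins it to a terminal. Give the terminals the potentials $0$ and $1$, and let $f$ be the harmonic potential at the attached vertices. For a cell of age $h$, define
$$Q_{h,k}=\sum_{x\text{ attached}}f(x)^k,\qquad k=0,1,2.$$

**Lemma III.3.** *There is $\theta\in(0,1]$ such that*
$$e_{h,k}:=3^{-h}Q_{h,k}-\frac{\theta}{2(k+1)}\to0\quad\text{almost surely}.$$
*If $\mathbb E\omega^2<\infty$, then $\|e_{h,k}\|_{L^2}=O(\varepsilon^h)$.*

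*Proof.* Splitting the cell in three gives
$$Q_{h+1,0}\overset d=Q_{h,0}+Q_{h,0}'+Q_{h,0}''+1-\ell_h,$$
where
$$0\le\ell_h\le(1+Q_{h,0}'+Q_{h,0}'')\mathbf 1\{X_h'=X_h''=0\}.$$
By Lemma III.2(b), $\|\ell_h\|_{L^2}$ is negligible. So $3^{-h}\mathbb EQ_{h,0}=\theta/2+O(3^{-h})$ for some $\theta\in[0,1]$, and the standard deviation of $Q_{h,0}$ is $O(3^{h/2})$. Independence also gives
$$\mathbb EQ_{h+1,0}\ge(3-2\,\mathbb P(X_h=0))\,\mathbb EQ_{h,0}.$$
Since $\mathbb EQ_{1,0}>0$, we get $\theta>0$.

Unless $X_h'=X_h''=0$, the potentials in the three subcells are $f$, $\pi f'$ and $\pi+(1-\pi)f''$. Hence, in all cases,
$$Q_{h+1,k}\overset d=Q_{h,k}+2^{-k}Q_{h,k}'+2^{-k}\sum_{i\le k}\binom kiQ_{h,i}''+O(1+3^h\Delta_h).$$
The values $3^h/(k+1)$ solve this recursion without its error term. For $k=1,2$ we therefore have, in $L^2$ norms,
$$\|e_{h+1,k}\|\le\tfrac23\|e_{h,k}\|+C\Big(\sum_{i<k}\|e_{h,i}\|+3^{-h}+\|\Delta_h\|\Big).$$
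By Lemma III.2(a) these norms are square summable, which gives almost sure convergence. If $\mathbb E\omega^2<\infty$, Lemma III.2(c) shows that they are $O(\varepsilon^h)$. ∎

### C. Estimates for Intermediary Quantities

Order the vertices of $G_n$ by generation, starting with $v_1,v_2,v_3$. Let $\varphi_w(x)$ be the probability that the weighted random walk from $x$ reaches $w$ without first visiting an earlier vertex. Put
$$c_w=\varphi_w^\top\mathbf L\varphi_w,\qquad g_{ww'}=\varphi_w^\top\varphi_{w'},\qquad P_w=\varphi_w\varphi_w^\top/c_w .$$
Here and below, $1/c_w$ means $0$ when $c_w=0$.

The function $\varphi_w$ equals $1$ at $w$, vanishes at earlier vertices, and is harmonic at later ones. So these functions form an $\mathbf L$-orthogonal basis. Each is supported in one cluster, and $c_w=0$ exactly when $w$ is the first vertex of its cluster. In particular, $\varphi_{v_1}=\mathbf 1_{\mathcal C_n}$ and $g_{v_1v_1}=M_n$.

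Let $\Pi$ project onto the mean-zero functions on $\mathcal C_n$. By orthogonality, the pseudoinverse of the Laplacian of $\mathcal C_n$ is
$$\Pi\Big(\sum_{w\in\mathcal C_n}P_w\Big)\Pi.\tag{10}$$
Its nonzero eigenvalues are those of the Gram matrix
$$\Gamma_{ww'}=\frac{g_{ww'}-g_{v_1w}\,g_{v_1w'}/g_{v_1v_1}}{\sqrt{c_wc_{w'}}},\qquad w,w'\in\mathcal C_n\setminus\{v_1\}.\tag{11}$$
Partial sums in (10) correspond in the same way to principal submatrices of $\Gamma$.

For a non-hub $w$ of age $h$, the function $\varphi_w$ is supported in $S_w$ and depends only on the two cells of $w$. The number $c_w$ is the sum of their conductances, and
$$\tau_w:=\|P_w\|\le3^h/c_w .$$
In terms of the three initial cells, $c_{v_3}=X^{13}+X^{23}$ and $c_{v_2}=X^{12}+X^{13}:X^{23}$.

We compare these quantities with deterministic ones. Let $\bar\varphi_w$ be $\varphi_w$ for unit gains. Interpolate functions linearly along unit-length edges, and set
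$$I_n(f,g)=\sum_{e\in G_n}\int_efg=\tfrac12f^\top\mathbf Dg-\tfrac16f^\top\bar{\mathbf L}g .$$
Define
$$\bar g_{ww'}=\tfrac\theta2I_n(\bar\varphi_w,\bar\varphi_{w'}),\qquad\bar c_w=\sigma\,\bar\varphi_w^\top\bar{\mathbf L}\bar\varphi_w,$$
and form $\bar\Gamma$ from them as in (11), with indices in $V_n\setminus\{v_1\}$.

For unit gains, harmonic extension gives each new vertex the average of its parents. One such step multiplies $I_n$ by $3$ and the energy by $\rho$. Thus $3^{-n}\bar g_{ww'}$ and $\rho^{-n}\bar c_w$ do not depend on $n$.

If $\bar{\mathbf L}f=\nu\mathbf Df$ on $G_k$ with $\nu>0$, then $I_k(f,\mathbf 1)=0$ and $I_k(f,f)/f^\top\bar{\mathbf L}f=\frac1{2\nu}-\frac16$. By Lemma III.1, the submatrix of $\bar\Gamma$ indexed by $V_k\setminus\{v_1\}$ therefore has the eigenvalues
$$2^n\,\frac\theta\sigma\Big(\frac1\Lambda-\frac{2^{-k}}{12}\Big),\qquad\Lambda\in\mathcal S_k.\tag{12}$$

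**Lemma III.4.** *For fixed $w,w'$, almost surely $3^{-n}(g_{ww'}-\bar g_{ww'})\to0$ and $\rho^{-n}(c_w-\bar c_w)\to0$. If $\mathbb E\omega^2<\infty$, then*
$$\|g_{ww'}-\bar g_{ww'}\|_{L^2}\le C(3\varepsilon)^j$$
*uniformly in $n,w,w'$, where $j$ is the smaller of the two ages.*

*Proof.* The claim on $c_w$ follows from Lemma III.2(a).

Let $y\ne v_2$ be later than $w$, with parents $u,v$. Here $v_1,v_2$ count as the parents of $v_3$. If $c_y>0$, harmonicity gives
$$\varphi_w(y)=(1-\pi)\varphi_w(u)+\pi\varphi_w(v),$$
with $\pi$ formed from the two cells of $y$. So $|\varphi_w-\bar\varphi_w|(y)$ is at most the average error at the parents plus a copy of $\Delta_h$, where $h$ is the age of $y$. This bound also holds when $c_y=0$. The error at $v_2$ is at most $\mathbf 1\{c_{v_2}=0\}$, and it vanishes at vertices not later than $w$.

Hence the error at each fixed vertex tends to $0$ almost surely. Under finite variance, its $L^2$ norm at a vertex of age $h$ is at most $C\sum_{i\ge h}\varepsilon^i$.

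Now let $w'$ be the later of the two vertices. The function $\varphi_{w'}$ is supported on at most three cells of age $j$. On the attached vertices of each, $\varphi_w$ and $\varphi_{w'}$ are affine functions of the potential $f$, determined by their terminal values. They vanish at the other interior vertices.

Thus, up to $O(1)$, $g_{ww'}$ is a linear combination of the $Q_{j,k}$ of these cells, with bounded coefficients. Replacing the terminal values by their unit-gain values, and $Q_{j,k}$ by $\frac\theta23^j\int_0^1t^k\,dt$, gives $\bar g_{ww'}$. Lemma III.3 finishes the proof. ∎

In particular, $M_n/N_n\to\theta$ almost surely. By Lemma III.2(a), each fixed vertex eventually belongs to $\mathcal C_n$.

To control vertices of small age we need a strong law for arrays.

**Lemma III.5.** *For each $0\le h<n$, take $3^{n-h}$ independent copies of a real variable $\psi_h$. Different pairs $(n,h)$ may be dependent. Suppose $\mathbb E|\psi_h|\le C\beta^h$ with $\beta<3$. Then, almost surely, the sum of all variables in row $n$, divided by $3^n$, tends to $\sum_h3^{-h}\mathbb E\psi_h$. Their largest absolute value is almost surely $o(3^n)$.*

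*Proof.* We may assume $\psi_h\ge0$. For each $\delta>0$,
$$\sum_{n,h}3^{n-h}\,\mathbb P(\psi_h>\delta3^n)\le C_\delta\sum_h3^{-h}\mathbb E\psi_h<\infty .$$
This proves the second claim and allows truncation at $3^n$. Let $W_{n,h}$ be the centered sum of the truncated copies of $\psi_h$, divided by $3^n$. Then
$$\sum_n\mathbb EW_{n,h}^2\le3^{-h}\,\mathbb E\sum_n3^{-n}(\psi_h\wedge3^n)^2\le C(\beta/3)^h.$$
So almost surely $W_{n,h}\to0$ for each $h$, and $\sum_h\sup_n|W_{n,h}|<\infty$. Apply dominated convergence to the centered sums and to the means. ∎

Call a vertex of age $h$ *good* if $c_w\ge c_0\rho^h$, and *bad* otherwise. Let $R$ be the sum of $P_w$ over all non-hubs, and split it as $R=R^{\rm g}+R^{\rm b}$ accordingly. Good non-hubs satisfy $\tau_w\le2^h/c_0$.

Non-hubs of equal age have disjoint supports. Hence $\|R^{\rm g}\|\le C2^n$, and for $s>s_0$,
$$\Big\|\sum_{w\notin V_k,\ w\text{ good}}P_w\Big\|_s\le C\sum_{h<n-k}3^{(n-h)/s}2^h\le C2^n(3^{1/s}/2)^k.\tag{13}$$
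Similarly, for any set $U$ of non-hubs, with ages $h(w)$, and any $s,\delta>0$,
$$\operatorname{tr}\Big(\sum_{w\in U}P_w\Big)^s\le C_{s,\delta}\sum_{w\in U}2^{\delta h(w)}\tau_w^s.\tag{14}$$
For $s\le1$ this is subadditivity. For $s>1$ it follows from the triangle and Hölder inequalities over the ages.

The matrix $R$ is block diagonal over clusters. Let $F_n(s)$ be the contribution to $\operatorname{tr}R^s$ of the clusters containing no hub.

**Lemma III.6.** *Suppose $J(t)<\infty$. For a non-hub $w$ of age $h$, the quantity $\mathbb E[c_w^{-t};w\text{ bad}]$ is negligible, and $\mathbb E\tau_w^t\le C2^{th}$. Almost surely:*

- *$\|R^{\rm b}\|^t=o(3^n)$ and $\operatorname{tr}(R^{\rm b})^t=O(3^n)$;*
- *$3^{-n}F_n(t)$ converges to a finite constant;*
- *$\operatorname{tr}(R^{\rm b})^s+F_n(s)=o(3^{ns/t})$ for $s>t$.*

*Proof.* Suppose first that $\mathbb P(\omega=0)=0$. Then $c_w\ge T_w$, the sum of the gains from $w$ to its parents. For $h\ge1$, $c_w$ also dominates a copy of $Y_{h-1}$ that is independent of $T_w$. Since $a:b\ge\min(a,b)/2$,
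$$\mathbb E[c_w^{-t};w\text{ bad}]\le2J(t)\,\mathbb P(X_{h-1}<3c_0\rho^{h-1}).$$

Suppose next that $\mathbb P(\omega=0)>0$. Then $J(t)<\infty$ implies $\mathbb E[\omega^{-t};\omega>0]<\infty$. If $c_w>0$, a positive-gain path joins $w$ to a parent. So $1/c_w\le\sum_e1/\omega_e$, summed over the positive-gain edges of its two cells. If $w$ is bad, the cell not containing $e$ has conductance below $c_0\rho^h$, and this event is independent of $\omega_e$. Hence
$$\mathbb E[c_w^{-t};w\text{ bad}]\le C3^{(t+1)h}\,\mathbb P(X_h<c_0\rho^h).$$
Both bounds are negligible, and the bound on $\mathbb E\tau_w^t$ follows.

Apply Lemma III.5 to $\psi_w=(2^h\tau_w)^t\mathbf 1\{w\text{ bad}\}$. We have $\|R^{\rm b}\|\le2\max_w\psi_w^{1/t}$, and (14) gives $\operatorname{tr}(R^{\rm b})^s\le C\sum_w\psi_w^{s/t}$. This proves the claims on $R^{\rm b}$.

A cluster without hubs lies in $S_w$, where $w$ is its first vertex and $c_w=0$. Let $\psi_w$ now be its contribution to $\operatorname{tr}R^t$, and put $\psi_w=0$ if $c_w>0$. This variable depends only on the cells of $w$, and
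$$\psi_w\le3^{(t+1)h}\,\mathbf 1\{c_w=0\}\sum_{w'\in S_w\setminus\{w\}}\tau_{w'}^t.$$
Each $\tau_{w'}$ depends on one of the two cells, while the other must have conductance zero. So $\mathbb E\psi_w\le C^{h+1}\mathbb P(X_h=0)$, which is negligible. Finally, $F_n(t)=\sum_w\psi_w$ and $F_n(s)\le\sum_w\psi_w^{s/t}$, so Lemma III.5 applies again. ∎

Lemma III.5 with $\psi_w=3^h\mathbf 1\{c_w=0\}$ also shows that every cluster without hubs has size $o(3^n)$. Thus, under (2) alone, $\mathcal C_n$ is the unique giant component.

### D. Explicit Limits and Behavior of Network Coherence

**Theorem III.7.** *Assume (2), and let $\sigma$ and $\theta$ be the constants of Lemmas III.2 and III.3. For each fixed order, the following hold almost surely.*

*(a) If $J(s_0)<\infty$, then $2^n\lambda_{i+1}(n)\to(\sigma/\theta)\Lambda_i$ for every $i\ge1$, and for $s>s_0$,*
$$\Big(\frac3{2^s}\Big)^nH_s(n)\to\frac{\theta^{s-1}}{3\sigma^s}\,\zeta(s).$$
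*In particular,*
$$\Big(\frac34\Big)^nH_{\rm SO}(n)\to\frac{25\,\theta}{432\,\sigma^2}.$$

*(b) If $J(s_0)=\infty$, then $\liminf2^n\lambda_2(n)=0$, and $\limsup(3/2^s)^nH_s(n)=\infty$ for $s>s_0$.*

*(c) For $0<s<s_0$, and in particular for $H_{\rm FO}$, $H_s(n)$ tends to a deterministic limit in $(0,\infty]$. The limit is finite if and only if $J(s)<\infty$.*

*(d) If $J(s_0)<\infty$, then*
$$\frac{H_{s_0}(n)}n\to\frac{\theta^{s_0-1}}{6\sigma^{s_0}}\big(4^{-s_0}+6^{-s_0}\big).$$

*(e) If $\mathbb E\omega^2<\infty$ and $J(2)<\infty$, there is a deterministic $B\in\mathbb R$ such that*
$$H_{\rm SO}(n)=\frac{25\,\theta}{432\,\sigma^2}\Big(\frac43\Big)^n+B+o(1).$$

*Proof.* Write $\Sigma_n(s)=\sum_{i\ge2}\lambda_i(n)^{-s}=2M_nH_s(n)$, and recall that $2M_n\sim\theta3^{n+1}$.

For large $n$, all hubs lie in $\mathcal C_n$, and $v_2,v_3$ are good. The $\mathcal C_n$-block of $R$ is then the inverse of the Laplacian of $\mathcal C_n$ with the hub rows and columns deleted. Interlacing and (10) give
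$$|\Sigma_n(s)-\operatorname{tr}R^s+F_n(s)|\le2\big(C2^n+\|R^{\rm b}\|\big)^s,\tag{15}$$
with $C$ independent of $s$.

**(a)** Fix $s>s_0$, and keep only the terms $w\in V_k$ in (10). By Lemma III.4 and (12), the resulting nonzero eigenvalues, divided by $2^n$, converge to
$$\frac\theta\sigma\Big(\frac1\Lambda-\frac{2^{-k}}{12}\Big),\qquad\Lambda\in\mathcal S_k.$$
Since $3^k2^{-sk}\to0$, these lists converge in $\ell^s$ to $(\theta/(\sigma\Lambda_i))_i$ as $k\to\infty$.

By (13) and Lemma III.6 with $t=s_0$, the omitted terms have $\|\cdot\|_s$ norm at most $C2^n(3^{1/s}/2)^k+o(2^n)$. Letting $n\to\infty$ and then $k\to\infty$ gives
$$\big(2^{-n}/\lambda_{i+1}(n)\big)_i\to\big(\theta/(\sigma\Lambda_i)\big)_i\quad\text{in }\ell^s,$$
where finite lists are padded with zeros. This proves (a).

**(b)** At least $M_{n-1}-1$ vertices of age zero have both parents in $\mathcal C_{n-1}$. Given the gains of $G_{n-1}$, their weighted degrees $T_w$ are independent copies of $T$. Those with $T_w>0$ belong to $\mathcal C_n$. Testing the centered indicator of such a vertex gives $\lambda_2(n)\le2T_w$.

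If $J(t)=\infty$, then $\sum_n3^n\,\mathbb P(0<T<\delta3^{-n/t})=\infty$ for every $\delta>0$. The conditional Borel–Cantelli lemma therefore gives
$$J(t)=\infty\ \Longrightarrow\ \liminf_n3^{n/t}\lambda_2(n)=0.\tag{16}$$
Take $t=s_0$ and use $\Sigma_n(s)\ge\lambda_2(n)^{-s}$.

**(c)** The vertices just considered are pairwise nonadjacent, so their principal submatrix of $\mathbf L$ is diagonal. Interlacing gives $\lambda_i\le T_{(i)}$ for the ordered positive values. Together with $\lambda_2\le2T_{(1)}$, this yields
$$(1+2^s)\,\Sigma_n(s)\ge\sum_{T_w>0}T_w^{-s}.$$
Truncate the summands and apply Chebyshev's inequality conditionally, followed by Borel–Cantelli. For every $s>0$ we obtain a constant $\kappa_s>0$ with
$$\liminf_nH_s(n)\ge\kappa_sJ(s)>0.\tag{17}$$
This settles positivity and the case $J(s)=\infty$.

Now let $s<s_0$ and $J(s)<\infty$. Split $R=R_{<k}+R_{\ge k}$ by age. The first part is block diagonal over the $3^{n-k+1}$ independent cells of age $k$. By Lemmas III.5 and III.6, $3^{-n}\operatorname{tr}R_{<k}^s$ converges to a finite constant.

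Choose $\delta>0$ with $2^{s+\delta}<3$. By (14) and the same lemmas,
$$\limsup_n3^{-n}\operatorname{tr}R_{\ge k}^s\le C\sum_{h\ge k}(2^{s+\delta}/3)^h,$$
which tends to $0$ as $k\to\infty$. For $s\ge1$ use the triangle inequality, and for $s<1$ use monotonicity and subadditivity. In both cases $3^{-n}\operatorname{tr}R^s$ converges to a finite constant. Lemma III.6 and (15) complete the proof.

**(d)** For a non-hub $w$ of age $h$, let $R_w$ and $R_w'$ be the sums of $P_{w'}$ over the good vertices of $S_w$ and of $S_w\setminus\{w\}$, respectively. Put
$$\chi_w(s)=\operatorname{tr}R_w^s-\operatorname{tr}(R_w')^s.$$
Rank-one interlacing gives $0\le\chi_w(s)\le\|R_w\|^s\le C2^{sh}$. The matrix $R_w'$ is the direct sum of the $R_{w'}$ over the maximal sets $S_{w'}\subsetneq S_w$. Telescoping therefore gives
$$\operatorname{tr}(R^{\rm g})^s=\sum_w\chi_w(s).\tag{18}$$

Fix $w$ and let $n\to\infty$. Every fixed non-hub is eventually good, and the terms outside $V_k$ have total norm at most $C2^{n-k}$. By Lemma III.4, the eigenvalue lists of $2^{-h}R_w$ and $2^{-h}R_w'$ thus converge uniformly. Their limits $(\alpha_i)$ and $(\alpha_i')$ are deterministic, interlace, tend to zero, and do not depend on $w$.

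For interlacing lists, $\sum_{i\ge m}(\alpha_i^s-\alpha_i'^s)\le\alpha_m^s$, and the same holds before the limit. Hence
$$2^{-sh}\chi_w(s)\to\chi(s):=\sum_i(\alpha_i^s-\alpha_i'^s),$$
almost surely and in mean, and $\chi$ is continuous on $[s_0,\infty)$.

For $s>s_0$, dominated convergence in (18) gives
$$2^{-sn}\operatorname{tr}(R^{\rm g})^s\to\chi(s)\,\frac{3\cdot2^{-s}}{1-3\cdot2^{-s}}.$$
By (a), (15) and Lemma III.6, this limit differs from $(\theta/\sigma)^s\zeta(s)$ by an amount that stays bounded as $s\downarrow s_0$. Multiply by $1-3\cdot2^{-s}$ and use (3) to get
$$\chi(s_0)=\tfrac12(\theta/\sigma)^{s_0}(4^{-s_0}+6^{-s_0}).$$

At $s=s_0$, the sum (18) divided by $3^n$ has mean $n\chi(s_0)+o(n)$. Terms of equal age are independent, so its standard deviation is at most $C\sum_{h<n}3^{-(n-h)/2}=O(1)$. Chebyshev's inequality and Borel–Cantelli give
$$\operatorname{tr}(R^{\rm g})^{s_0}\sim n3^n\chi(s_0).$$
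Finally, $\|R^{\rm b}\|_{s_0}=O(2^n)=o(\|R^{\rm g}\|_{s_0})$, and the corrections in (15) are $O(3^n)$. This proves (d).

**(e)** Summing the squares of the entries (11) gives, for large $n$,
$$\Sigma_n(2)+F_n(2)=U_1-\frac{2U_2}{M_n}+\frac{U_3^2}{M_n^2},\tag{19}$$
where
$$U_1=\sum_{w,w'}\frac{g_{ww'}^2}{c_wc_{w'}},\qquad U_2=\sum_{w,w'}\frac{g_{v_1w}\,g_{ww'}\,g_{v_1w'}}{c_wc_{w'}},\qquad U_3=\sum_{w'}\frac{g_{v_1w'}^2}{c_{w'}}.$$
All sums run over $V_n\setminus\{v_1\}$. Define $\bar U_i$ and $\bar M_n=\theta3^{n+1}/2$ from $\bar g$ and $\bar c$. By (12) with $k=n$, the barred right side of (19) equals
$$\frac{\theta^2}{\sigma^2}\sum_{\Lambda\in\mathcal S_n}\Big(\frac{2^n}\Lambda-\frac1{12}\Big)^2=\frac{25\,\theta^2}{144\,\sigma^2}4^n+b\,3^n+O(2^n)\tag{20}$$
for a constant $b$.

For $w=v_2,v_3$, replace $c_w$ by $\max(c_w,c_0\rho^n)$. This changes nothing for large $n$. Use Lemma III.2(c) on the good event, and Lemmas III.2(b) and III.6 on the bad event. For every $w\ne v_1$ of age $h$, this gives
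$$\|\rho^h/c_w-\rho^h/\bar c_w\|_{L^2}\le C\varepsilon^h.$$

Take $w,w'$ of ages $h\ge j$. Both $g_{ww'}$ and $\bar g_{ww'}$ are at most $C3^j$, and both vanish unless $w$ is a hub or $w'\in S_w$. So there are $O(3^{n-j})$ relevant pairs with these ages.

By Lemma III.4 and Cauchy–Schwarz, the summands of $U_1,U_2,U_3$ differ in $L^1$ from their barred versions by at most
$$C\rho^{-h}(6\varepsilon)^j,\qquad C2^h(6\varepsilon)^j,\qquad C(6\varepsilon)^j,\tag{21}$$
respectively. The barred summands satisfy the same bounds with $\varepsilon$ replaced by $1$. Summing gives $\bar U_2=O(12^n)$, $\bar U_3=O(6^n)$, and
$$\mathbb E|U_2-\bar U_2|=O((12\varepsilon)^n),\qquad\mathbb E|U_3-\bar U_3|=O((6\varepsilon)^n).$$
The terms of $U_1-\bar U_1$ involving a hub have total $L^1$ norm $O((4\varepsilon)^n)$. Also $\mathbb E|M_n-\bar M_n|=O((3\varepsilon)^n)$.

By Markov's inequality and Borel–Cantelli, these four error bounds hold almost surely with $0.74$ in place of $\varepsilon$. Their combined effect on (19) is $O(2.96^n)=o(3^n)$.

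It remains to treat the non-hub terms of $U_1-\bar U_1$. Group them by their earlier vertex $w$, and call each group $\psi_w$. It depends only on the two cells of $w$. By (21),
$$\mathbb E|\psi_w|\le C\sum_{j\le h}3^{h-j}\rho^{-h}(6\varepsilon)^j\le C(4\varepsilon)^h .$$
Since $4\varepsilon<3$, Lemma III.5 shows that $3^{-n}\sum_w\psi_w$ converges to a constant. So does $3^{-n}F_n(2)$. With (20), we get
$$\Sigma_n(2)=\frac{25\,\theta^2}{144\,\sigma^2}4^n+b'3^n+o(3^n)$$
for a deterministic $b'$. Dividing by $2M_n=\theta3^{n+1}(1+O(0.74^n))$ proves (e). ∎

For unit gains, $\sigma=\theta=1$, and the theorem recovers the coefficient $25/432$ of (1) without using characteristic polynomials.

## IV. Result Analysis

Two mechanisms compete. Large cells average out the disorder and produce eigenvalues of order $2^{-n}$. Young vertices with weak links produce eigenvalues governed by the lower tail of $T$. The theorem also gives the upper growth exponent when the second mechanism dominates.

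**Corollary IV.1.** *Assume (2), and let $s_*=\min\big(s_0,\ \sup\{t\ge0:J(t)<\infty\}\big)$. Almost surely,*
$$\limsup_n\frac{\ln H_{\rm SO}(n)}{\ln N_n}=\frac2{s_*}-1,$$
*where the right side is $\infty$ if $s_*=0$.*

*Proof.* For $0<t<s_*$, Theorem III.7(c) gives $\Sigma_n(2)\le\Sigma_n(t)^{2/t}=O(N_n^{2/t})$. This is the upper bound. If $J(s_0)<\infty$, the lower bound follows from Theorem III.7(a). Otherwise $J(t)=\infty$ for every $t>s_*$, and (16) applies. ∎

*Failures alone preserve the law.* Keep each link with probability $p>0$ and give it unit gain. All the moment conditions hold, so the two-term expansion is valid however small $p$ is.

*Weak links have a sharp threshold.* Suppose (2) holds and $\mathbb P(0<\omega\le x)\asymp x^a$ as $x\downarrow0$. Without failures, $\mathbb P(0<T\le x)\asymp x^{2a}$, so the law in Theorem III.7(a) holds exactly when $a>\log_43\approx0.792$. With any positive failure probability, $\mathbb P(0<T\le x)\asymp x^a$, and the threshold doubles to $\log_23$.

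*The two kinds of disorder interact.* Gains uniform on $[0,1]$ preserve the sublinear exponent $\log_34-1$. If each link also fails with an arbitrarily small positive probability, then $s_*=1$. The upper exponent of $H_{\rm SO}$ becomes $1$, and $H_{\rm FO}$ diverges.

## V. Conclusion

For independent, identically distributed gains satisfying (2), one negative moment decides whether the second-order coherence of the pseudofractal web keeps its deterministic scaling law. When that moment is finite, disorder changes the limiting low spectrum only by the factor $\sigma/\theta$. Under the stronger conditions of Theorem III.7(e), the second-order coherence is deterministic up to a vanishing additive error.

The results are asymptotic. For a general gain law, the constants $\sigma$, $\theta$ and $B$, and the limits in Theorem III.7(c), are not obtained in closed form. Directed gains, correlated gains and delays are not treated here.
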